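\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\vmix}{v_{\mathrm{mix}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}[1]{\par\smallskip\noindent{\em #1:}\ }{\hfill$\Box$\par\smallskip}

\begin{document}

\title{\LARGE \bf The $2/\pi$ Bound for Input Design via Convex Relaxation: A Counterexample and Short Proofs of Corrected Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper re-examines the main theorem of Manchester (2010), which asserts that the semidefinite relaxation of amplitude-constrained input design is accurate to a factor $2/\pi$ for every nonnegative concave criterion. The theorem is false as stated. It fails for D-optimal design with two parameters and two samples, and no other positive constant repairs it. We give short, self-contained proofs of corrected statements. Under the original hypotheses, the factor $2/\pi$ is valid when information is averaged over experiments. For a stable time-invariant system with a constant amplitude limit, a single input of length $n$ achieves $8/\pi^2-O(1/n)$, and the constant $8/\pi^2$ is sharp. For such systems the original inequality therefore holds beyond an explicit experiment length. A bound for time-varying problems is also given.
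\end{abstract}

\section{Introduction}

The accuracy of an identified model is governed by the Fisher information of the experiment, and input design seeks to make this matrix large \cite{GP}. When the input is limited in amplitude, the design problem is nonconvex. Manchester \cite{M} proposed a semidefinite relaxation of it. The main result \cite[Theorem 1]{M} states that the true optimum $v^\star$ and the relaxed optimum $v_R$ satisfy
\begin{equation}\label{claim}
\frac2\pi v_R\le v^\star\le v_R
\end{equation}
for every nonnegative concave criterion.

{\em The lower bound in \eqref{claim} is false, so it has no proof at the stated strength, simple or otherwise.} We give a counterexample that meets every hypothesis of \cite{M}, and identify the step at which the published argument fails. We then recover \eqref{claim} in two ways. The first keeps all the hypotheses and allows a mixture of inputs. The second keeps the conclusion exactly, for long experiments on stable time-invariant systems with a constant amplitude limit. Both proofs come down to expanding a square. Neither uses a result of \cite{M}, Nesterov's theorem, the arcsine law or the Schur product theorem.

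\subsection{Semidefinite Relaxations and Earlier Work}

Following Goemans and Williamson \cite{GW}, Nesterov \cite{N} proved the ratio $2/\pi$ for maximizing one positive-semidefinite quadratic form over a box. This is a form of the positive-semidefinite Grothendieck inequality, whose constant is known to be sharp \cite{KN}. It covers linear criteria. In later work on input design, Cheong and Manchester \cite{CM} invoke the factor $2/\pi$ for a linear criterion and derive different bounds for a worst-case one, while Maidens and Arcak \cite{MA} restrict attention to linear criteria. The scalar problem of maximizing output energy was studied by Honig and Steiglitz \cite{HS}.

Several of our tools are borrowed. The proof of Lemma~\ref{lem:gauss} is the argument of Rietz \cite{R}, also used by Alon and Naor \cite{AN}, and we claim no simplification of it. The resulting bound on expected information is \cite[Theorem 3]{M}, proved there from the arcsine law and a block-trace lemma. Rounding design weights \cite{P} and reducing a spectrum to finitely many lines \cite{GP} are classical. So is the fact that a square wave carries $8/\pi^2$ of its power in its fundamental. Periodic inputs are played in succession in, for example, \cite{WSJ}. Theorem~\ref{thm:tv} uses the Shapley--Folkman counting argument \cite{S}. We do not know of an earlier statement of Theorem~\ref{thm:false}, \ref{thm:lti} or~\ref{thm:tv}.

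\subsection{Paper Structure}

Section~\ref{sec:problem} sets out the problem. Section~\ref{sec:amp} contains the counterexample and the bound for mixtures. Section~\ref{sec:long} treats a single long experiment. Section~\ref{sec:ex} gives examples, including one showing that $8/\pi^2$ is sharp, and Section~\ref{sec:conc} concludes.

\subsection{Notation}

We write $S_n^+$ for the real positive-semidefinite $n\times n$ matrices, $\ge$ for the associated order, and a prime for transposition. The coordinate vectors are $e_t$, and $\sgn0=1$. An experiment has $n$ samples and $N$ parameters, and
\[
d:=N(N+1)/2.
\]
For real sequences, $*$ is convolution and $\hat h(\omega):=\sum_kh(k)e^{-\ii\omega k}$. Inputs are extended by zero outside $\{1,\dots,n\}$.

\section{Optimal Experiment Design}\label{sec:problem}

We use the setting of \cite{M}. Let $Q=[Q_{ij}]_{i,j=1}^N\ge0$ have $n\times n$ blocks, with each $Q_{ii}$ positive definite. Define
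\[
\Phi(U):=[\Tr(UQ_{ij})]_{i,j=1}^N,\qquad \bar I(u):=\Phi(uu').
\]
Then $\bar I(u)$ is the reduced information matrix of the input $u\in\mathbb R^n$. For a linear system, $Q_{ij}=F_i'F_j$, where $F_iu$ is the sensitivity of the prediction error to the $i$th parameter. In that case $\bar I(u)$ is the Gram matrix of $F_1u,\dots,F_Nu$.

The linear map $\Phi$ preserves order, since for $U\ge0$ and $z\in\mathbb R^N$,
\[
z'\Phi(U)z=\Tr\bigl(U(z\otimes I)'Q(z\otimes I)\bigr)\ge0.
\]
Our counterexamples have $Q_{ii}>0$, but our positive results do not need this assumption.

\subsection{Optimality Criteria}

A {\em criterion} is a concave function $J:S_N^+\to[0,\infty)$. Examples are $(\det X)^{1/N}$ for D-optimality and $\lambda_{\min}(X)$ for E-optimality. The A-criterion $-\Tr X^{-1}$ listed in \cite{M} is negative, but $1/\Tr X^{-1}$, extended by zero to singular $X$, may be used in its place.

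We need one property of criteria. For $Y\ge0$ and $0\le\tau<1$,
\begin{equation}\label{scale}
X\ge\tau Y\quad\Longrightarrow\quad J(X)\ge\tau J(Y).
\end{equation}
Indeed, $X=\tau Y+(1-\tau)Z$ for some $Z\ge0$, so $J(X)\ge\tau J(Y)+(1-\tau)J(Z)\ge\tau J(Y)$.

\subsection{Constraints}

Given $c_1,\dots,c_n>0$, an input is {\em feasible} if $|u_t|\le c_t$ for all $t$. The relaxed feasible set is
\[
R:=\{U\in S_n^+:U_{tt}\le c_t^2\text{ for all }t\}.
\]
It contains $U_0:=\diag(c_1^2,\dots,c_n^2)$. The values in \eqref{claim} are
\[
v^\star:=\sup_{u\text{ feasible}}J(\bar I(u)),\qquad
v_R:=\sup_{U\in R}J(\Phi(U)).
\]
Both are finite, by \eqref{scale} and the boundedness of $\Phi(R)$. Since $uu'\in R$ for feasible $u$, the upper bound $v^\star\le v_R$ always holds.

\section{Amplitude-Constrained Problem}\label{sec:amp}

The lower bound fails already for single-input, single-output finite impulse response models.

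\begin{theorem}\label{thm:false}
Let $n=N$ and $J(X)=(\det X)^{1/n}$. Let $\Delta$ be the $n\times n$ unit delay matrix, and let $F_i=I+\Delta+\dots+\Delta^{i-1}$. Put $\sigma_k=c_1^2+\dots+c_k^2$. Then the hypotheses of Section~\ref{sec:problem} hold, and
\[
v^\star=c_1^2,\qquad v_R\ge(\sigma_1\sigma_2\cdots\sigma_n)^{1/n}.
\]
\end{theorem}

For $n=2$ and $c=(1,b)$ this gives $v^\star/v_R\le(1+b^2)^{-1/2}$. That is below $2/\pi$ at $b=2$ and tends to zero as $b\to\infty$. For $c_t\equiv1$ it gives $v^\star/v_R\le(n!)^{-1/n}$. That is below $0.56<2/\pi$ at $n=3$ and tends to zero as $n\to\infty$.

\begin{pf}{Proof of Theorem \ref{thm:false}}
The matrix $Q=[F_i'F_j]$ is a Gram matrix, and each $F_i$ is invertible, so $Q\ge0$ and $Q_{ii}>0$. Put
\[
A(u):=[\,u\ \ \Delta u\ \cdots\ \Delta^{n-1}u\,],
\]
and let $T$ be the upper triangular matrix of ones. Then $[F_1u\ \cdots\ F_nu]=A(u)T$, so
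\[
\bar I(u)=T'A(u)'A(u)T,\qquad\det T=1.
\]
The matrix $A(u)$ is lower triangular with every diagonal entry equal to $u_1$. Hence $J(\bar I(u))=u_1^2$, and $v^\star=c_1^2$.

The matrix $A(e_t)'A(e_t)$ is diagonal, with $n-t+1$ ones followed by zeros. Therefore
\[
\Phi(U_0)=\sum_tc_t^2\bar I(e_t)=T'\diag(\sigma_n,\dots,\sigma_1)T,
\]
whose determinant is $\sigma_1\cdots\sigma_n$.
\end{pf}

The argument in \cite{M} selects an affine function $\ell\ge J$ that touches $J$ at the information matrix of an optimal input. The equality in equation (14) of the arXiv version then asserts
\begin{equation}\label{gap}
\max_{u\text{ feasible}}\ell(\bar I(u))=v^\star.
\end{equation}
This is the faulty step. The attainable information matrices need not form a convex set, and a maximizer of $J$ on such a set need not maximize any supporting affine function.

The natural repair is to take the convex hull. Define
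\[
\vmix:=\sup_\xi J\bigl(\E\,\bar I(\xi)\bigr),
\]
where $\xi$ ranges over random feasible inputs. This is the optimum over approximate designs in the sense of \cite{P}: the matrix $\E\,\bar I(\xi)$ is the information per experiment in a long series of independent experiments.

\begin{theorem}\label{thm:mix}
For every $Q$, $c$ and $J$ as in Section~\ref{sec:problem},
\[
\frac2\pi v_R\le\vmix\le v_R.
\]
\end{theorem}

The proof rests on the following lemma.

\begin{lemma}\label{lem:gauss}
For each $U\in R$ there is a random input $\xi$ with $\xi_t=\pm c_t$ and $\E\,\xi\xi'\ge\frac2\pi U$.
\end{lemma}

\begin{pf}{Proof (after Rietz \cite{R})}
Raising diagonal entries only increases $U$, so assume $U_{tt}=c_t^2$. Let $g$ be a centered Gaussian vector with covariance $U$. Put $\xi_t=c_t\sgn g_t$ and $a=\sqrt{2/\pi}$. The centered variable $g_t-(U_{st}/c_s^2)g_s$ is independent of $g_s$, so
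\[
\E\,\xi_sg_t=\frac{U_{st}}{c_s^2}\,c_s\E|g_s|=aU_{st}.
\]
Thus $0\le\E(\xi-ag)(\xi-ag)'=\E\,\xi\xi'-a^2U$.
\end{pf}

\begin{pf}{Proof of Theorem \ref{thm:mix}}
For any random feasible input, $\E\,\bar I(\xi)=\Phi(\E\,\xi\xi')$ and $\E\,\xi\xi'\in R$. This gives the upper bound. For $U\in R$, Lemma~\ref{lem:gauss} gives $\xi$ with
\begin{equation}\label{expected}
\E\,\bar I(\xi)\ge\frac2\pi\Phi(U).
\end{equation}
Apply \eqref{scale} and take the supremum over $U$.
\end{pf}

Theorem~\ref{thm:mix} gives \eqref{claim} in every case where the argument of \cite{M} is valid. Indeed, if \eqref{gap} holds for some affine $\ell\ge J$, then $J(\E\,\bar I(\xi))\le\E\,\ell(\bar I(\xi))\le v^\star$, so $\vmix=v^\star$. This includes all affine criteria.

\subsection{Finding a Feasible Design}

The mixture can be approximated by finitely many experiments.

\begin{corollary}\label{cor}
For $U\in R$ and each integer $m\ge d$, there are feasible inputs $u^1,\dots,u^m$ such that, for every criterion $J$,
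\[
J\Bigl(\frac1m\sum_{k=1}^m\bar I(u^k)\Bigr)\ge\frac2\pi\Bigl(1-\frac{d-1}m\Bigr)J(\Phi(U)).
\]
In particular, taking $m=1$ proves \eqref{claim} when $N=1$.
\end{corollary}

We use Carath\'eodory's argument in the following form.

\begin{lemma}\label{lem:car}
If $r$ linear equations in finitely many unknowns have a nonnegative solution $p$, they have one with at most $r$ nonzero entries and no larger sum.
\end{lemma}

\begin{pf}{Proof}
If $p$ has more than $r$ nonzero entries, the homogeneous equations have a solution $q\ne0$ supported on those entries. Choose its sign so that $\sum q_k\ge0$. Then $q$ has a positive entry. Subtract from $p$ the largest multiple of $q$ that keeps it nonnegative. The support shrinks and the sum does not grow. Repeat.
\end{pf}

\begin{pf}{Proof of Corollary \ref{cor}}
By Lemma~\ref{lem:car}, the left side of \eqref{expected} equals $\sum_{k=1}^dp_k\bar I(x^k)$, with $x^k$ feasible, $p_k\ge0$ and $\sum p_k\le1$. Use $x^k$ exactly $\lceil(m-d+1)p_k\rceil$ times. These counts total less than $(m-d+1)+d$, hence at most $m$. Choose any remaining inputs to be zero. Then
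\[
\sum_{k=1}^m\bar I(u^k)\ge(m-d+1)\frac2\pi\Phi(U).
\]
Divide by $m$ and apply \eqref{scale}.
\end{pf}

\section{Relaxations for Problems with Long Horizons}\label{sec:long}

We now return to $v^\star$. If the system forgets its past, the components of a mixture can be played one after another within a single experiment.

\subsection{Time-Invariant Systems and Constraints}

Suppose the amplitude limit is constant, and rescale so that $c_t\equiv1$. Suppose $(F_iu)(t)=(f_i*u)(t)$ for $1\le t\le n$, where each impulse response $f_i$ is causal and is finite in the norm
\[
\|h\|_*:=\sum_{k\ge0}(k+1)|h(k)|.
\]
All stable rational sensitivity filters qualify. Write $f=(f_1,\dots,f_N)'$, and choose $\kappa\ge1$ with
\begin{equation}\label{kappa}
\|z'f\|_*^2\le\kappa\|z'f\|_2^2\quad\text{for all }z\in\mathbb R^N.
\end{equation}
Such a $\kappa$ exists because the $f_i$ span a finite-dimensional space. It depends on neither $n$ nor $J$.

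\begin{theorem}\label{thm:lti}
In this setting, for every $n$ and every criterion,
\[
\Bigl(\frac8{\pi^2}-\frac{3d\kappa}n\Bigr)v_R\le v^\star\le v_R.
\]
In particular, \eqref{claim} holds whenever $n\ge18d\kappa$.
\end{theorem}

We follow the pattern of Lemma~\ref{lem:gauss}, with a sinusoid in place of the Gaussian vector. Put $\gamma:=8/\pi^2$.

\begin{lemma}\label{lem:square}
Let $B$ be an interval of $L\ge0$ integers, and let $\omega\in\mathbb R$. There is a choice of signs on $B$ such that, for every $u:\mathbb Z\to[-1,1]$ equal to these signs on $B$ and every real causal $h$ with $\|h\|_*<\infty$,
\[
\sum_{t\in B}(h*u)(t)^2\ge\gamma(L+1)|\hat h(\omega)|^2-3\|h\|_*^2.
\]
\end{lemma}

\begin{pf}{Proof}
Let $g(t)=\frac4\pi\cos(\omega t+\varphi)$ for $t\in\mathbb Z$. For each $t$, the mean of $2|g(t)|-g(t)^2$ over $\varphi$ is $16/\pi^2-8/\pi^2=\gamma$. So we can fix $\varphi$ with
\begin{equation}\label{phase}
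\sum_{t\in B}\bigl(2|g(t)|-g(t)^2\bigr)\ge\gamma L.
\end{equation}
Choose the signs $\sgn g(t)$. They do not depend on $h$.

Put $x=2u-g$ and $w=h*g$. Expanding $(h*u-w)^2\ge0$ gives $(h*u)^2\ge(h*x)w$ pointwise. Hence
\begin{equation}\label{shift}
\sum_{t\in B}(h*u)(t)^2\ge\sum_{k\ge0}h(k)\sum_{t\in B-k}x(t)w(t+k).
\end{equation}
Let $\alpha=\sum|h(k)|$ and $\beta=\sum k|h(k)|$. Replacing $B-k$ by $B$ adds or removes at most $2k$ terms of the inner sum. Each has modulus at most $(2+\frac4\pi)\frac4\pi\alpha\le\frac92\alpha$. So this replacement changes the right side of \eqref{shift} by at most $9\alpha\beta$.

Since $g$ is a sinusoid, $\sum_kh(k)w(t+k)=|\hat h(\omega)|^2g(t)$. After the replacement, the right side of \eqref{shift} is therefore $|\hat h(\omega)|^2\sum_{t\in B}x(t)g(t)$. On $B$ we have $xg=2|g|-g^2$, so \eqref{phase} yields
\[
\sum_{t\in B}(h*u)(t)^2\ge\gamma L|\hat h(\omega)|^2-9\alpha\beta.
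\]
To finish, note that $\gamma|\hat h(\omega)|^2\le\alpha^2$ and $\alpha^2+9\alpha\beta\le3(\alpha+\beta)^2=3\|h\|_*^2$.
\end{pf}

\begin{pf}{Proof of Theorem \ref{thm:lti}}
Put $\delta=3d\kappa/n$. We may assume $\delta<\gamma$, since $v^\star\ge0$. Let $\langle\cdot\rangle$ denote the mean over $\omega\in[0,2\pi]$, and put
\[
W(\omega):=\re\bigl(\hat f(\omega)\overline{\hat f(\omega)}{}'\bigr).
\]
For $h=z'f$ we have $z'W(\omega)z=|\hat h(\omega)|^2$ and $z'\langle W\rangle z=\|h\|_2^2$.

Given $U\in R$, write $U=\sum_lx_lx_l'$ and put $\rho=\sum_l|\hat x_l|^2$. By Parseval's identity, $\langle\rho\rangle=\Tr U\le n$ and
\[
z'\Phi(U)z=\sum_l\sum_{t=1}^n(h*x_l)(t)^2\le z'\langle\rho W\rangle z.
\]
To pay for the transients, we mix in a little white spectrum. Set
\[
\mu:=(1-\delta/\gamma)\rho+(\delta/\gamma)n,\qquad M:=\langle\mu W\rangle.
\]
Then $\mu>0$, $\langle\mu\rangle\le n$, and
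\begin{equation}\label{white}
\gamma M\ge(\gamma-\delta)\Phi(U)+3d\kappa\langle W\rangle.
\end{equation}
The matrix $M/\langle\mu\rangle$ lies in the convex hull of the compact set $W([0,2\pi])$. By Lemma~\ref{lem:car},
\[
M=\sum_{j=1}^d\tau_jW(\omega_j),\qquad\tau_j\ge0,\quad\sum_j\tau_j\le n.
\]

Choose disjoint intervals $B_j\subset\{1,\dots,n\}$ of lengths $\lfloor\tau_j\rfloor$. On $B_j$, let $u$ take the signs that Lemma~\ref{lem:square} provides for $\omega_j$. Set the remaining samples to $1$. Summing the lemma over $j$ with $h=z'f$, and using \eqref{kappa}, gives
\[
z'\bar I(u)z\ge\gamma z'Mz-3d\kappa\,z'\langle W\rangle z
\]
for every $z$. By \eqref{white}, $\bar I(u)\ge(\gamma-\delta)\Phi(U)$. Apply \eqref{scale} and take the supremum over $U$. The last assertion follows from $8/\pi^2-1/6>2/\pi$.
\end{pf}

The proof uses only $U\ge0$ and $\Tr U\le n$. The same lower bound therefore holds with $v_R$ replaced by the value of the power-constrained relaxation, which is at least as large.

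\subsection{Time-Varying Systems and Constraints}

Return to arbitrary $Q$ and $c$. Partition $\{1,\dots,n\}$ into blocks, with coordinate projections $P_1,\dots,P_m$. Put
\[
\Phi_j(U):=\Phi(P_jUP_j),\quad\Psi:=\sum_j\Phi_j,\quad M_0:=\Phi(U_0).
\]
The factor $2/\pi$ nearly survives if the blocks interact weakly and none of them dominates.

\begin{theorem}\label{thm:tv}
Suppose $\eta\ge0$ is such that, for all $U\in R$ and all $j$,
\[
-\eta M_0\le\Phi(U)-\Psi(U)\le\eta M_0,\qquad\Phi_j(U)\le\eta M_0.
\]
Then $v^\star\ge\bigl(\frac2\pi-(d+2)\eta\bigr)v_R$ for every criterion.
\end{theorem}

\begin{pf}{Proof of Theorem \ref{thm:tv}}
We may assume $\delta:=(d+2)\eta<2/\pi$. Given $U\in R$, put
\[
V:=(1-\tfrac\pi2\delta)U+\tfrac\pi2\delta U_0\in R,
\]
and take $\xi$ from Lemma~\ref{lem:gauss} applied to $V$. With $p_{j,x}=\Pr(P_j\xi=x)$,
\[
\sum_j\sum_xp_{j,x}\bar I(x)=\Psi(\E\,\xi\xi')\ge\frac2\pi\Psi(V).
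\]
Fixing the left side and the sums $\sum_xp_{j,x}=1$ imposes $d+m$ linear equations on $p$. By Lemma~\ref{lem:car}, we may take $p$ to have at most $d+m$ nonzero entries. Every block has at least one, so all but at most $d$ blocks have exactly one.

On each block with exactly one, let $u$ equal the corresponding $x$. On the other blocks let $u=0$, which loses at most $\eta M_0$ per block. Then $\Psi(uu')\ge\frac2\pi\Psi(V)-d\eta M_0$. Replacing $\Psi$ by $\Phi$ on both sides gives
\[
\bar I(u)\ge\frac2\pi\Phi(V)-\delta M_0=\Bigl(\frac2\pi-\delta\Bigr)\Phi(U).
\]
Apply \eqref{scale} and take the supremum over $U$.
\end{pf}

For example, suppose that $N$, $K$ and $\lambda\in(0,1)$ are independent of $n$, and that
\[
c_t\le K,\qquad|(Q_{ij})_{st}|\le K\lambda^{|s-t|},\qquad M_0\ge\frac nKI.
\]
Partition time into $O(\sqrt n)$ intervals of length $O(\sqrt n)$. Since $|U_{st}|\le K^2$ on $R$, the entries of $\Phi_j(U)$ are $O(\sqrt n)$. Each cut between intervals separates at most $2k$ ordered pairs $(s,t)$ with $|s-t|=k$. So the entries of $\Phi(U)-\Psi(U)$ are also $O(\sqrt n)$. We may thus take $\eta=O(n^{-1/2})$, and $v^\star\ge(2/\pi-O(n^{-1/2}))v_R$.

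\section{Illustrative Examples}\label{sec:ex}

{\em A two-sample counterexample.} The case $n=2$ of Theorem~\ref{thm:false} is the model
\[
y(t)=\theta_1u(t)+\theta_2\bigl(u(t)+u(t-1)\bigr)+e(t),
\]
started from rest, with unit white Gaussian noise $e$. Take $c=(1,2)$. Every feasible input has $\det\bar I(u)=u_1^4\le1$, whereas
\[
\Phi(\diag(1,4))=\begin{bmatrix}5&5\\5&6\end{bmatrix}
\]
has determinant $5$. So \eqref{claim} would require $2\sqrt5/\pi\le1$, but $2\sqrt5/\pi>1.42$. The failure of \eqref{gap} is also visible. At the optimal input $(1,0)'$, the tangent $\ell$ to $J$ satisfies $\ell(\bar I(u))=u_1^2+u_2^2/2$. Its maximum over feasible inputs is $3$, while $v^\star=1$.

\smallskip
{\em E-optimality.} Let $n=N=2$, $c=(1,1)$ and $\epsilon>0$. Take $Q_{ii}=e_ie_i'+\epsilon I$ and $Q_{ij}=e_ie_j'$ for $i\ne j$. Then $Q>0$ and $\Phi(U)=U+\epsilon(\Tr U)I$. For $J=\lambda_{\min}$ we get $v^\star=2\epsilon$, while $U=I$ gives $v_R\ge1+2\epsilon$. The same values arise under the power constraint $\|u\|_2^2\le2$. So for general $Q$ the power-constrained relaxation also has a gap, contrary to \cite[Section IV-A]{M}.

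\smallskip
{\em Sharpness of $8/\pi^2$.} Let $N=1$, $J(X)=X$ and $c_t\equiv1$. Take $f(k)=\cos k$ for $0\le k<m$, and $f(k)=0$ otherwise. For a feasible input,
\[
(f*u)(t)=\re(e^{\ii t}A_t),\qquad A_t:=\sum_{s=t-m+1}^tu(s)e^{-\ii s}.
\]
We have
\[
|A_t|\le a_m:=\max_\varphi\sum_{k=0}^{m-1}|\cos(k+\varphi)|.
\]
Averages of a continuous function along an irrational rotation converge uniformly to its mean, so $a_m/m\to2/\pi$. Also,
\[
(f*u)(t)^2=\tfrac12|A_t|^2+\tfrac12\re(e^{2\ii t}A_t^2).
\]
The partial sums of $e^{2\ii t}$ are bounded, $|A_t^2|\le m^2$, and $|A_{t+1}^2-A_t^2|\le4m$. Summation by parts therefore gives
\[
v^\star\le\tfrac12na_m^2+O(m^2+mn),
\]
with an absolute implied constant.

Now take $U_{st}=\cos(s-t)$. This matrix lies in $R$, being the sum of the outer products of the inputs $\cos t$ and $\sin t$. For $m\le t\le n$, the squares of their two outputs sum to $|\hat f(1)|^2$. Hence $v_R\ge(n-m)|\hat f(1)|^2$, where $\hat f(1)=m/2+O(1)$. It follows that
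\[
\limsup_{m\to\infty}\ \limsup_{n\to\infty}\frac{v^\star}{v_R}\le\frac{2/\pi^2}{1/4}=\frac8{\pi^2}.
\]
The leading constant in Theorem~\ref{thm:lti} cannot be increased.

\section{Conclusions}\label{sec:conc}

For a single input and a general nonnegative concave criterion, the relaxation of \cite{M} has no universal approximation ratio. The factor $2/\pi$ holds in full generality for mixtures of inputs, where it follows from one nonnegative square and the scaling property \eqref{scale}.

For stable time-invariant systems with a constant amplitude limit, concatenated square waves restore the single-input inequality once $n\ge18d\kappa$, and the best asymptotic constant is $8/\pi^2$. We have not optimized this threshold, and it does not cover the $100$-sample simulation in \cite{M}. For short experiments, $v_R$ remains a valid upper bound against which any computed input can be certified.

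\end{document}
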